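# Self-equitability, finite data, and the $N\log N$ barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinney and Atwal call a dependence measure "self-equitable" if it gives $(x,y)$ and $(f(x),y)$ the same score whenever $y$ depends on $x$ only through $f(x)$. Mutual information has this property in the large data limit. Here we determine how much of the property can be kept with $N$ data points. We take all variables to be real, fix the joint law of $(f(x),y)$, and let $f$ be any function, continuous or not, with at most $m_N$ monotone pieces. The distribution of $x$ is otherwise unrestricted. We construct an estimator of mutual information that is consistent, uniformly over these choices, whenever $m_N=o(N\log N)$. It therefore tolerates more oscillations than there are data points. We then prove a matching lower bound that applies to every statistic. If $m_N$ is not $o(N\log N)$, the limit of any statistic that converges uniformly in this sense is unchanged when each $y$ value is replaced, with any fixed probability less than one, by an independent draw from its marginal. Finally, we show that the mere presence of dependence can be detected uniformly if and only if $m_N=o(N^{5/4})$.

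## Introduction

Kinney and Atwal [1] ask what it should mean for a measure of dependence to treat all functional forms alike. The question was raised by Reshef et al. [2], who introduced the maximal information coefficient (MIC). Kinney and Atwal show that a formalization based on $R^2$ cannot be satisfied under their noise model. In its place they propose self-equitability:
$$D[x;y]=D[f(x);y]\quad\text{whenever } x\leftrightarrow f(x)\leftrightarrow y \text{ is a Markov chain.}\tag{1}$$
Mutual information $I[x;y]$ satisfies Eq. 1, and MIC does not.

Eq. 1 concerns distributions, but much of the disagreement between these two papers concerned samples. Using the estimator of Kraskov et al. [3] on at most 1000 points, Reshef et al. found that estimated mutual information varied strongly with $f$. Kinney and Atwal attributed this to sample size and tuning. With 5000 points they found close agreement between estimates of $I[x;y]$ and $I[f(x);y]$ (Fig. 2E of [1]). Neither experiment tells us how complicated $f$ can be before every estimator fails, or whether some other dependence measure would last longer.

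Later work has examined the noise model [4], formalized $R^2$-based equitability at finite $N$ [5], and supplied further self-equitable measures [6, 7]. There are also lower bounds for estimating mutual information over large classes of distributions [6, 8]. These bounds concern one particular measure, and they do not hold the law of $(f(x),y)$ fixed. To our knowledge, the finite-sample range of Eq. 1 has not been determined.

Here we determine this range for real variables. We measure the complexity of $f$ by its number of monotone pieces, or "laps," and we ask for guarantees that hold whatever the distribution of $x$. One might expect the limit to be about $N$ laps, since beyond that point neighboring observations need not have similar values of $f(x)$. The limit is in fact $N\log N$. Below it, mutual information can be estimated self-equitably without any smoothness assumption. At this order and above, no self-equitable statistic can distinguish, in the limit, between a relationship and the same relationship with 99% of its $y$ values replaced by noise. Kinney and Atwal criticize MIC for sometimes failing to register added noise (Figs. 1E–G of [1]). Their own axiom forces a failure of this kind once it is demanded at $N\log N$ laps.

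We also find a second threshold. A test based on four consecutive points detects every fixed dependence through every function with $o(N^{5/4})$ laps. A theorem of Chen and Ottolini on card shuffling [9] implies that this is optimal.

## Self-equitability with finite data

A *relationship* is any joint law of two real variables $(z,y)$. No density is assumed, and $I[z;y]$, measured in bits, may be infinite. An *$m$-lap unfolding* of $(z,y)$ is a real variable $x$ such that

- $z=f(x)$ and $x\leftrightarrow z\leftrightarrow y$ is a Markov chain;
- the line can be divided into at most $m$ intervals, on each of which $f$ is weakly monotone.

The function $f$ need not be continuous, and it need only be defined on a set that contains $x$ with probability one.

A *statistic* $T_N[x;y]$ is a $[0,1]$-valued function, possibly randomized, of an unordered sample of $N$ independent copies of $(x,y)$. As in [1], mutual information is placed on this scale by the map $I\mapsto 1-2^{-2I}$.

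**Definition.** The statistics $T_N$ are **self-equitable up to $m_N$ laps**, with limit $D$, if
$$T_N[x_N;y]\to D[z;y]\quad\text{in probability}\tag{2}$$
for every relationship $(z,y)$ and every sequence $x_N$ of $m_N$-lap unfoldings of it.

Equivalently, for each fixed relationship the convergence is uniform over unfoldings. No uniformity over relationships is required. Since $z$ is an unfolding of itself, Eq. 2 says that $T_N[f(x);y]$ converges and that $T_N[x;y]$ tracks it. This tracking is what Figs. 2D,E of [1] test by simulation.

For $0\le a\le1$, let $y^{a}$ equal $y$ with probability $1-a$, and otherwise an independent draw from the marginal law of $y$. The choice is made independently of everything else. In particular, $y^1$ is independent of $z$.

**Theorem 1.**

(a) *There is an estimator $\hat I_N\ge0$, using only the ranks of the $x$ values together with the $y$ values, such that $\hat I_N[x_N;y]\to I[z;y]$ in probability for every relationship and every sequence of unfoldings with $o(N\log N)$ laps.*

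(b) *Suppose that $\limsup m_N/(N\log N)>0$ and that $T_N$ is self-equitable up to $m_N$ laps, with limit $D$. Then*
$$D[z;y^a]=D[z;y]\quad\text{for every relationship and every }0\le a<1.\tag{3}$$

Convexity gives $I[z;y^a]\le(1-a)I[z;y]$, which is incompatible with Eq. 3 when $0<I[z;y]<\infty$. So *mutual information has an estimator that is self-equitable up to $m_N$ laps if and only if $m_N=o(N\log N)$.* Part (b) equally rules out maximal correlation and the copula correlation of [6], both of which are multiplied by $1-a$ under this noise. It also rules out the population version of Chatterjee's coefficient [10], which is multiplied by $(1-a)^2$.

The case $a=1$ is excluded from Eq. 3, and it has a different threshold.

**Theorem 2.**

(a) *If $m_N=o(N^{5/4})$, there are statistics, self-equitable up to $m_N$ laps, whose limit is $0$ when $z$ and $y$ are independent and $1$ otherwise.*

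(b) *If $\limsup m_N/N^{5/4}>0$ and $T_N$ is self-equitable up to $m_N$ laps, with limit $D$, then $D[z;y]=D[z;y^1]$ for every relationship.*

The statistics we construct sort the data by $x$, breaking ties at random, and keep only the resulting sequence $y_{(1)},\dots,y_{(N)}$ of *concomitants*. In analyzing them we may replace $x$ by a variable $u$ that is uniform on $[0,1]$. Indeed, the randomized probability integral transform writes $x$ as a nondecreasing function of such a $u$, and sorting by $u$ is sorting by $x$ with random tie-breaking. Then $z=g(u)$, where $g$ has no more laps than $f$, and $u\leftrightarrow z\leftrightarrow y$ is a Markov chain.

In both upper bounds, the number of laps enters only through the following fact.

**Lemma 1.** *Fix the law of $z$, a measurable map $\kappa:\mathbb R\to[0,1]^K$, and $\epsilon>0$. There is a constant $C_\epsilon\ge1$ such that, for every $m$-lap function $g$ with $g(u)$ distributed as $z$, the function $p=\kappa\circ g$ satisfies $\int_0^1\|p-\tilde p\|_1\,du\le\epsilon$ for some $[0,1]^K$-valued step function $\tilde p$ with at most $C_\epsilon m$ pieces.*

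*Proof.* Step functions are dense in $L^1$ of any probability law on the line. Choose a $[0,1]^K$-valued $\tilde\kappa$, constant on each of $C_\epsilon$ intervals, with $E\|\kappa(z)-\tilde\kappa(z)\|_1\le\epsilon$. Put $\tilde p=\tilde\kappa\circ g$. Within one lap, the preimage of an interval is an interval. $\square$

We also use the Efron–Stein inequality in the following form: if changing one of $N$ independent inputs changes a function by at most $\delta$, then its variance is at most $N\delta^2$.

## Mutual information can be estimated with $o(N\log N)$ laps

In units of $1/N$, the distance from a data point to its $j$th neighbor on the right has approximately the Gamma density $e^{-t}t^{j-1}/(j-1)!$. Even the first neighbor is too far away when there are more than $N$ laps. A signed combination of neighbors, however, can behave like a single neighbor that is much closer.

**Lemma 2.** *For each integer $L\ge1$ there are real numbers $c_1,\dots,c_{2L-1}$, with $\sum_j|c_j|\le9^L$, such that*
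$$w(t)=\sum_{j=1}^{2L-1}c_j\,\frac{e^{-t}t^{j-1}}{(j-1)!}$$
*is a probability density on $(0,\infty)$ with mean $3/(2L+1)$.*

*Proof.* The Laguerre polynomials $\Lambda_n(t)=\sum_i\binom ni(-t)^i/i!$ are orthonormal for $e^{-t}dt$. They satisfy
$$t\Lambda_n=(2n+1)\Lambda_n-(n+1)\Lambda_{n+1}-n\Lambda_{n-1}.$$
Put $a_n=\max(L-n,0)$, $q=\sum_n a_n\Lambda_n$, and $Z=\sum_n a_n^2=L(L+1)(2L+1)/6$. Then $w=e^{-t}q^2/Z$ is a probability density of the required form. By the recurrence, its mean is
$$\frac1Z\sum_n(n+1)(a_n-a_{n+1})^2=\frac{L(L+1)}{2Z}=\frac3{2L+1}.$$
The coefficients of $q(-t)$ are nonnegative, so $\sum_j|c_j|=Z^{-1}\int_0^\infty q(-t)^2e^{-t}dt$. Also,
$$\int_0^\infty\Lambda_n(-t)\Lambda_{n'}(-t)e^{-t}dt=\sum_{i,i'}\binom ni\binom{n'}{i'}\binom{i+i'}{i}\le3^{n+n'}.$$
By Cauchy–Schwarz, $\sum_j|c_j|\le Z^{-1}(\sum_na_n3^n)^2\le\sum_{n<L}9^n\le 9^L$. $\square$

For example, $L=2$ gives the first three neighbors the weights $9/5$, $-6/5$ and $2/5$. Together they act as one neighbor at mean distance $3/5$.

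We now define the estimator. Enumerate the rationals, cut the line at the first $K-1$ of them, and let $Y\in\{1,\dots,K\}$ be the bin containing $y$. These partitions are nested and generate the Borel sets, so $I[z;Y]$ increases to $I[z;y]$ as $K\to\infty$ [11]. Let $\hat H_K$ be the empirical entropy of $Y$.

The logarithmic loss incurred by predicting $Y_0$ from $k$ other values with Laplace's rule is
$$\ell(Y_0;Y_1,\dots,Y_k)=\log_2\frac{k+K}{1+\#\{1\le l\le k:Y_l=Y_0\}}.$$
Take the weights of Lemma 2 with $L=\lfloor\ln N/(9k)\rfloor$. Reading the indices of the concomitants modulo $N$, put
$$\hat C_{K,k}=\frac1N\sum_{i=1}^N\ \sum_{j_1,\dots,j_k}c_{j_1}\cdots c_{j_k}\ \ell\big(Y_{(i)};\,Y_{(i+j_1)},Y_{(i+j_1+j_2)},\dots,Y_{(i+j_1+\dots+j_k)}\big),$$
$$\hat I_N=\max_{1\le K\le k\le\ln\ln N}\big(\hat H_K-\hat C_{K,k}\big).\tag{4}$$
This is defined for all large $N$; otherwise set $\hat I_N=0$. The terms with $K=1$ vanish, so $\hat I_N\ge0$. The estimator does not need to know the number of laps.

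*Proof of Theorem 1(a).* Regard $u$ as a point on a circle of length one, and let $p(u)$ be the conditional law of $Y$ given $u$. Put $d=k(2L-1)\le\ln N$. The products of weights in $\hat C_{K,k}$ have total absolute value at most $9^{Lk}\le N^{1/4}$, and $0\le\ell\le\log_2(2k)$. The error terms in the first two steps below are uniform in the distribution of the data and in $K,k$.

*Fluctuations.* The quantity $\hat C_{K,k}$ averages a function bounded by $N^{1/4}\log_2(2k)$ over the $N$ cyclic windows of $d+1$ consecutive concomitants. Changing one data point affects $O(d)$ windows. Hence $\operatorname{Var}\hat C_{K,k}\le N^{-1/2+o(1)}$. Since $s\log s$ is Hölder continuous of order $1/2$ on $[0,1]$, we also have $E|\hat H_K-H[Y]|=O(KN^{-1/4})$.

*The mean.* By exchangeability, $E\hat C_{K,k}$ is the expectation of the term attached to one given data point, at location $u_0$. Given $u_0$, the next $d$ spacings, multiplied by $N$, have joint density
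$$\prod_{i=1}^d\Big(1-\frac iN\Big)\cdot\Big(1-\frac sN\Big)^{N-1-d},$$
where $s<N$ is their sum. For $s\le N^{1/4}$ this equals $e^{-s}(1+O(N^{-1/2}))$. A sum of $d$ independent unit exponentials exceeds $N^{1/4}$ with probability at most $2^de^{-N^{1/4}/2}$. The rescaled spacings are therefore within $O(N^{-1/2})$, in total variation, of independent exponentials.

Replacing them by exponentials changes $E\hat C_{K,k}$ by at most $N^{-1/4+o(1)}$. After this replacement, the successive distances in the term indexed by $j_1,\dots,j_k$ are independent Gamma variables with those shape parameters. Summing against the weights gives
$$\big|E\hat C_{K,k}-C^*_{K,k}\big|\le N^{-1/4+o(1)},\qquad C^*_{K,k}=E\,\ell(Y_0;Y_1,\dots,Y_k),$$
where the last expectation refers to the following experiment. The point $u_0$ is uniform. The variables $t_1,\dots,t_k$ are independent with density $w$, and $u_l=u_0+(t_1+\dots+t_l)/N$ on the circle. Given these locations, the $Y_l$ are independent with laws $p(u_l)$. Because $w\ge0$, no signed weights remain in this experiment.

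There are at most $(\ln\ln N)^2$ pairs $(K,k)$. Thus $\hat I_N$ differs from $\max_{K,k}(H[Y]-C^*_{K,k})$ by a quantity that tends to zero in probability.

*Upper bound.* Given $u_0$, the variable $Y_0$ is independent of $Y_1,\dots,Y_k$. As a function of $Y_0$, the loss is minus the logarithm of a probability vector. Gibbs' inequality gives $C^*_{K,k}\ge H[Y|u]=H[Y|z]$. Every term in the maximum is therefore at most $I[z;Y]\le I[z;y]$.

*Lower bound.* Fix $K\le k$ and $\epsilon>0$. By Lemma 1, for every shift $h\ge0$,
$$\int_0^1\|p(u+h)-p(u)\|_1\,du\le2\epsilon+KC_\epsilon m_Nh.$$
The shift from $u_0$ to $u_l$ is independent of $u_0$, and its mean is $O(k^2/(N\log N))$ by Lemma 2. Since $m_N=o(N\log N)$ and $\epsilon$ is arbitrary, $E\|p(u_l)-p(u_0)\|_1\to0$. So $C^*_{K,k}$ converges to the expected loss when $Y_0,\dots,Y_k$ are independent copies of $Y$ given $z$.

A binomial variable $X$ with parameters $(k,r)$ satisfies $E[1/(1+X)]\le1/((k+1)r)$. By Jensen's inequality, the limiting loss is at most $H[Y|z]+\log_2\frac{k+K}{k+1}$. The lower limit of the maximum is thus at least $I[z;Y]-\log_2\frac{k+K}{k+1}$. Let $k\to\infty$ and then $K\to\infty$. $\square$

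## Only the order of the $x$ values matters

For the lower bounds we must also handle statistics that use the numerical values of $x$. Increasing transformations of $x$ add no laps, and a suitable random one erases everything except the order. We use the following theorem of Jakobsen [12, Corollary 17]. For every $n\ge3$ and $\epsilon>0$ there are random integers $A_1<\dots<A_n$ such that any two subsequences of the same length, at fixed sets of indices, have laws within $\epsilon$ in total variation.

**Lemma 3.** *Let $T_N$ be self-equitable up to $m_N$ laps, with limit $D$. Then there are randomized functions $T'_N$ of the concomitants alone that, for each relationship, converge in probability to $D[z;y]$ uniformly over $m_N$-lap unfoldings with $x$ uniform on $[0,1]$.*

*Proof.* Apply Jakobsen's theorem with $n=N^3$ and $\epsilon=1/N$. Let $V_1,\dots,V_n$ be independent uniform variables on $[0,1]$, and define
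$$h(u)=2A_i+V_i+u/N^2,\qquad i=\lceil nu\rceil .$$
This random function is strictly increasing, and we draw it independently of the data. If $u$ is an $m_N$-lap unfolding, so is $h(u)$ for each realization of $h$. Hence $T_N[h(u);y]\to D[z;y]$ in probability, uniformly.

With probability at least $1-1/N$, the $N$ data points have distinct indices $i$. Condition on such a data set. Deleting the shifts $u/N^2$ changes the joint law of the sorted values of $h$ by at most $1/N$ in total variation. Replacing their indices by $1,\dots,N$ costs at most another $1/N$.

Let $T'_N$ be $T_N$ evaluated on the points $(2A_j+V_j,\,y_{(j)})$, $1\le j\le N$. Its law is within $3/N$ of the law of $T_N[h(u);y]$. $\square$

## Noise is invisible at $N\log N$ laps

We will construct a random noiseless function and a random noisy one whose concomitants have almost the same law. The construction is based on a simple observation. A very short lap that sweeps the whole range of $z$ usually catches at most one data point, and that point looks like noise. Occasionally such a lap catches several points, and their order gives it away. We cancel these traces by placing laps of carefully chosen lengths in both functions. The lengths come from the next lemma.

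**Lemma 4.** *For each integer $L\ge1$ there are finitely supported positive measures $\tau_+$ and $\tau_-$ on $[1/(128L),\,L/32]$, of masses $2$ and $1$, such that*
$$\int q\,d(\tau_+-\tau_-)=q(0)\quad\text{for every polynomial }q\text{ of degree at most }L.\tag{5}$$

*Proof.* The Fejér kernel $F(t)=\big(\sin(Lt/2)/(L\sin(t/2))\big)^2$ is a nonnegative trigonometric polynomial of degree $L-1$. It has $F(0)=1$ and constant term $1/L$. Put $\mu(t)=(L/32)\sin^2(t/2)$ and $t_k=\pi k/(2L)$.

The trigonometric polynomial $q(\mu(t))F(t)$ has degree less than $2L$, so its alternating sum over $t_0,\dots,t_{4L-1}$ is zero. That is,
$$q(0)=\sum_{k=1}^{4L-1}(-1)^{k+1}F(t_k)\,q(\mu(t_k)).$$
Let $\tau_+$ place mass $F(t_k)$ at $\mu(t_k)$ for each odd $k$ in this sum, and let $\tau_-$ do the same for each even $k$. Their masses add to $4L\cdot(1/L)-1=3$. Taking $q=1$ shows that the masses differ by $1$. The bound on the support follows from $\sin(\pi/(4L))\ge1/(2L)$. $\square$

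**Proposition.** *Let $0<a\le1/4$ and $L=\lceil2\ln N\rceil$. There are random functions $g_+$ and $g_-$ on $[0,1]$, each preserving the uniform distribution and having at most $1+2048\,aNL$ laps in expectation, with the following property. Draw the function once, and then draw $N$ points with $u$ uniform from one of the models*

- *$(+)$: $v=g_+(u)$;*
- *$(-)$: $v=g_-(u)$ with probability $1-a$, and otherwise $v$ is an independent uniform variable.*

*The total variation distance between the two resulting laws of $(v_{(1)},\dots,v_{(N)})$ tends to zero as $N\to\infty$.*

*Proof.* Put $b=a/(1-a)\le1/3$ and $\nu_\pm(d\mu)=\tau_\pm(d\mu)/\mu$. The masses of $\nu_+$ and $\nu_-$ are at most $256L$ and $128L$.

*The functions.* A *ramp of size $\mu$* rises linearly from $0$ to $1$ over an interval of length $\mu$. Start with one ramp of size $2N$. In model $(+)$, a ramp of size $\mu$ has children given by a Poisson process of pairs $(v,\mu')$, with $v\in[0,1]$, of intensity $\mu\,dv\cdot a\nu_+(d\mu')$. For each pair, cut the parent at height $v$, pull the two parts apart horizontally, and insert a ramp of size $\mu'$. Children independently have their own children by the same rule. Model $(-)$ is built in the same way, with $b\nu_-$ in place of $a\nu_+$.

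The children of a ramp of size $\mu$ have expected total size $2a\mu$ or $b\mu$, and both are at most $\mu/2$. A ramp together with all its descendants therefore has expected size at most $2\mu$. The expected number of inserted ramps is at most
$$4N\max(256aL,\,128bL)=1024\,aNL.$$
In particular, the construction terminates almost surely. Each insertion adds at most two laps.

Rescale the domain to $[0,1]$ to obtain $g_\pm$. Every ramp sweeps $[0,1]$ at constant speed, so every realization preserves the uniform distribution exactly.

*Sampling.* Before rescaling, sample the domain by a Poisson process, of rate $1$ in model $(+)$ and of rate $1+b$ in model $(-)$. Reading the observed values from left to right gives a finite *word* with letters in $[0,1]$. In model $(-)$, each value is replaced with probability $a=b/(1+b)$. Unaltered values thus occur at rate $1$, and replaced values occur independently at rate $b$.

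In both models the word has at least $N$ letters with probability tending to one, uniformly in the function. Given the function and this event, a uniformly chosen subsequence of length $N$ has the law of the concomitants of $N$ independent points. It therefore suffices to compare the laws of the complete words.

*A recursion for the words.* Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure, and $U$ for the uniform law on one-letter words. Let $\Gamma$ be a finite measure on nonempty words. Take two independent Poisson processes:

- heights $v\in[0,1]$ with intensity $\mu\,dv$, each contributing the letter $v$;
- pairs $(v,\omega)$ with intensity $\mu\,dv\,\Gamma(d\omega)$, each contributing the word $\omega$.

Concatenate the contributions in increasing order of $v$. Call the law of the result $W(\mu,\Gamma)$, and let $W^\circ(\mu,\Gamma)$ be its restriction to nonempty words. Define
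$$\Phi_\pm(\Gamma)=\int W^\circ(\mu,\Gamma)\,\nu_\pm(d\mu).$$

In each model, let $\Gamma_\pm$ be the intensity, per unit size, of the nonempty words inserted among the unaltered values of a ramp. These words come from its children, each with all its descendants, and in model $(-)$ also from its replaced values. By the marking theorem for Poisson processes, a ramp of size $\mu$ with its descendants produces a word of law $W(\mu,\Gamma_\pm)$. Consequently,
$$\Gamma_+=a\,\Phi_+(\Gamma_+),\qquad\Gamma_-=b\,\big(U+\Phi_-(\Gamma_-)\big).\tag{6}$$
In model $(+)$, the word produced by a ramp of size $\mu$ has expected length at most $2\mu$. Hence $\|\Gamma_+\|\le a\int2\mu\,d\nu_+=4a\le1$.

*Two estimates.* Couple the Poisson processes for $\Gamma$ and $\Gamma'$ through their common part. The expected number of unshared points is $\mu\|\Gamma-\Gamma'\|$. Since $\int\mu\,d\nu_-=1$, we obtain
$$\|W(\mu,\Gamma)-W(\mu,\Gamma')\|\le2\mu\|\Gamma-\Gamma'\|,\qquad\|\Phi_-(\Gamma)-\Phi_-(\Gamma')\|\le2\|\Gamma-\Gamma'\|.\tag{7}$$

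Next suppose that $\|\Gamma\|\le1$, and put $\gamma=1+\|\Gamma\|\le2$. The number of contributions to $W(\mu,\Gamma)$ is Poisson with mean $\gamma\mu$. Given that there are $j$ of them, the word has a law $P_j$ that does not depend on $\mu$, and $P_1=(U+\Gamma)/\gamma$. Expanding the exponential gives
$$\frac{W^\circ(\mu,\Gamma)}{\mu}=\sum_{j\ge1}e^{-\gamma\mu}\frac{\gamma^j\mu^{j-1}}{j!}P_j=\sum_{r\ge0}M_r\mu^r,$$
where the $M_r$ are signed measures satisfying
$$M_0=U+\Gamma,\qquad\|M_r\|\le\frac{\gamma^{r+1}2^r}{r!}\le\frac{2\cdot4^r}{r!}.$$
Integrate this series against $\tau_+-\tau_-$. By Eq. 5, the terms with $1\le r\le L$ vanish. Using $\mu\le L/32$, $r!\ge(r/e)^r$ and $e/8<1/e$, we find
$$\|\Phi_+(\Gamma)-\Phi_-(\Gamma)-U-\Gamma\|\le6\sum_{r>L}\frac{(L/8)^r}{r!}\le6e^{-L}.\tag{8}$$

*Comparing the models.* Substitute Eq. 8 into the first part of Eq. 6. This gives $\Gamma_+=a\big(U+\Gamma_++\Phi_-(\Gamma_+)+\mathcal E\big)$ with $\|\mathcal E\|\le6e^{-L}$. Equivalently,
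$$\Gamma_+=b\,\big(U+\Phi_-(\Gamma_+)+\mathcal E\big).$$
So $\Gamma_+$ almost solves the equation satisfied by $\Gamma_-$. Subtracting that equation and applying Eq. 7,
$$\|\Gamma_+-\Gamma_-\|\le2b\,\|\Gamma_+-\Gamma_-\|+6b\,e^{-L}.$$
Since $b\le1/3$, it follows that $\|\Gamma_+-\Gamma_-\|\le6e^{-L}$. The complete words have laws $W(2N,\Gamma_+)$ and $W(2N,\Gamma_-)$. By Eq. 7, these differ in norm by at most $24Ne^{-L}\le24/N$. $\square$

*Proof of Theorem 1(b).* Work along a subsequence on which $m_N\ge cN\ln N$ for some $c>0$. By Markov's inequality there is $a_0\in(0,1/4]$, depending only on $c$, such that for $0<a\le a_0$ and all large $N$, each of $g_\pm$ has at most $m_N$ laps with probability at least $3/4$.

Fix any relationship, and let $Q$ be the quantile function of $z$. Convert each observed letter $v$, independently, into a draw from the law of $y$ given $z=Q(v)$. An independent uniform letter becomes an independent draw from the marginal of $y$. So model $(+)$ becomes an unfolding of $(z,y)$ by $Q\circ g_+$, and model $(-)$ becomes an unfolding of $(z,y^a)$ by $Q\circ g_-$. Composition with $Q$ adds no laps, and the conversion does not increase total variation distance.

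Suppose that $D[z;y]\ne D[z;y^a]$. Consider the event that the statistic $T'_N$ of Lemma 3 is closer to the first of these values than to the second. Its probability is at least $3/4-o(1)$ in model $(+)$ and at most $1/4+o(1)$ in model $(-)$. This contradicts the Proposition.

Eq. 3 therefore holds for all relationships when $a\le a_0$. Applying noise of level $a$ a total of $n$ times gives noise of level $1-(1-a)^n$. Every level below one can be reached in this way with $a\le a_0$. $\square$

## Dependence can be detected with $o(N^{5/4})$ laps

To detect dependence through an arbitrary function, we need a local statistic whose contributions from different parts of the $x$ axis cannot cancel. On strings of four bits, let $\psi=2$ for $0011$ and $1100$, let $\psi=-1$ for the other four strings with exactly two ones, and let $\psi=0$ otherwise. For $\theta\in[0,1]$, put
$$\Psi_\theta(B_1,\dots,B_4)=\psi(B_1,\dots,B_4)+\frac16\sum_{i<j}(B_i-\theta)(B_j-\theta).$$

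**Lemma 5.** *Draw four independent uniform points in $[0,1]$. Independently give a point at $s$ the bit $1$ with probability $p(s)$, and read the bits from left to right. With $\alpha=\int_0^1p$ and $\Delta(s)=\int_0^s(p-\alpha)$,*
$$E\,\Psi_\theta=(\alpha-\theta)^2+36\int_0^1\Delta(s)^2\,ds.\tag{9}$$

*Proof.* The sum over pairs does not depend on the order of the bits, and it contributes $(\alpha-\theta)^2$. For $\psi$ we may assume $0<\alpha<1$. The locations of a one and of a zero have distribution functions $F_1=s+\Delta/\alpha$ and $F_0=s-\Delta/(1-\alpha)$. Given two ones and two zeros, the probability of $0011$ or $1100$ is
$$\rho=\int2F_1(1-F_0)^2dF_1+\int2F_0(1-F_1)^2dF_0=\frac13+\int(F_1-F_0)^2\,d(F_1+F_0).$$
The second equality is Lehmann's identity [13]. It holds because the difference of the integrands is a closed differential form in $(F_1,F_0)$, whose integral along the diagonal is $1/3$.

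Now $\int(F_1-F_0)^2d(F_1-F_0)=0$ and $ds=\alpha\,dF_1+(1-\alpha)\,dF_0$. So the conditional mean of $\psi$ is $3\rho-1=6\int(F_1-F_0)^2ds$. Multiply by $6\alpha^2(1-\alpha)^2$, the probability of two ones, and use $F_1-F_0=\Delta/(\alpha(1-\alpha))$. $\square$

*Proof of Theorem 2(a).* We may assume that $m_N\ge N\ge6$. For a threshold $t$, let $B_i=\mathbf 1\{y_{(i)}\le t\}$, and let $\bar B$ be the average of these bits. Define
$$S_N(t)=\frac1N\sum_{i=1}^{N-3}\Psi_{\bar B}(B_i,\dots,B_{i+3}).$$
Let $S_N$ be the average of $S_N(t)$ over a standard normal $t$. Our statistic is $T_N=\mathbf 1\{S_N>N^{3/4}/m_N\}$.

Replacing $\bar B$ by $\theta=\Pr(y\le t)$ changes $S_N(t)$ by at most $2|\bar B-\theta|$. After this replacement, the variance is $O(1/N)$ by the Efron–Stein inequality; call the mean $e_N(t)$. Thus $S_N$ is within $O(N^{-1/2})$, in expected absolute value, of the normal average of $e_N(t)$.

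Four data points are consecutive exactly when they fall in the same gap $G$ of the partition of $[0,1]$ made by the other $N-4$ points. Hence
$$e_N(t)=\frac1N\binom N4\,E\sum_G|G|^4\,\mathcal V(G),\tag{10}$$
where $\mathcal V(G)\ge0$ is the right side of Eq. 9 for $p(u)=\Pr(y\le t\mid u)$, restricted to $G$ and rescaled to $[0,1]$. Under independence $p\equiv\theta$, so $e_N(t)=0$. Since $N^{3/4}/m_N\gg N^{-1/2}$, we then have $T_N\to0$ in probability.

Now suppose that $z$ and $y$ are dependent. The quantity
$$\sigma^2(t)=\operatorname{Var}\Pr(y\le t\mid z)=\int_0^1(p-\theta)^2$$
does not depend on the unfolding. It is right-continuous in $t$ and not identically zero, so it is positive on an interval. Fix $t$ in this interval and put $\epsilon=\sigma^2(t)/10$. Take $C_\epsilon$ and $\tilde p$ from Lemma 1, and set $R=\lceil4C_\epsilon m_N/(\epsilon N)\rceil$.

Divide each gap into $R$ equal cells. On each cell, let $\beta$ be the average of $p$ against the symmetric triangular probability density on that cell. In the rescaled gap, this density has slopes $\pm4R^2$. Integration by parts and Cauchy–Schwarz give $(\beta-\alpha)^2\le16R^3\int_J\Delta^2$ on a cell $J$. Therefore
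$$\frac1{|G|}\int_G(\beta-\theta)^2\le2(\alpha-\theta)^2+32R^2\int_0^1\Delta^2\le R^2\,\mathcal V(G).$$
Gaps shorter than $\epsilon/N$ have total length at most $\epsilon$. Discarding them, we get
$$\sum_G|G|^4\mathcal V(G)\ge\frac{\epsilon^3}{R^2N^3}\Big(\int_0^1(\beta-\theta)^2-\epsilon\Big)\ge\frac{\epsilon^3}{R^2N^3}\Big(9\epsilon-2\int_0^1|\beta-p|\Big).\tag{11}$$

Let $\tilde\beta$ be obtained from $\tilde p$ by the same averaging. A triangular density is at most twice the uniform one, so $\int|\beta-\tilde\beta|\le2\epsilon$. Moreover, $\tilde\beta=\tilde p$ except on cells containing a jump of $\tilde p$. The gap containing any fixed point has expected length at most $2/(N-3)\le4/N$. Thus
$$E\int_0^1|\beta-p|\le3\epsilon+\frac{4C_\epsilon m_N}{NR}\le4\epsilon .$$
Eqs. 10 and 11 now give $e_N(t)\ge\binom N4N^{-4}\epsilon^4/R^2$.

It follows that $\liminf\,(m_N/N)^2e_N(t)>0$ for every $t$ in the interval. Since $e_N\ge0$ everywhere, Fatou's lemma gives the same conclusion for its normal average. Finally, $m_N=o(N^{5/4})$ means that $(N/m_N)^2\gg N^{3/4}/m_N\gg N^{-1/2}$. Hence $T_N\to1$ in probability. $\square$

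For the converse we use a known result. An $M$-shelf shuffle [14] assigns $N$ ordered cards independently and uniformly to $2M$ piles, reverses the even-numbered piles, and stacks the piles in order. Chen and Ottolini [9, Theorem 1.1 and Remark 1] prove the following. For fixed $c>0$ and $M=cN^{5/4}$, rounded to an integer, the total variation distance between this permutation and a uniform one converges to the distance between two unit normal laws whose means differ by $1/(6\sqrt{10}\,c^2)$. In particular, the limit is less than one.

*Proof of Theorem 2(b).* Choose $c>0$ so that $2M\le m_N$ along a subsequence. Let $g$ consist of $M$ identical symmetric tents, each rising from $0$ to $1$ and falling back. For uniform $u$, the value $g(u)$ is uniform and independent of the lap containing $u$. The sequence $g(u_{(1)}),\dots,g(u_{(N)})$ is therefore a sorted uniform sample rearranged by an independent $M$-shelf shuffle. Its total variation distance from an independent uniform sequence stays bounded away from one.

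Convert letters into $y$ values as in the proof of Theorem 1(b). The two sequences become the concomitants of a $2M$-lap unfolding of $(z,y)$ and of a one-lap unfolding of $(z,y^1)$. If $D[z;y]\ne D[z;y^1]$, the statistic $T_N'$ of Lemma 3 would separate them with error tending to zero. This is impossible. $\square$

## A toy example

Let $z$ be uniform on $[0,1]$, and let $y$ be uniform on whichever half of $[0,1]$ contains $z$. This block-diagonal relationship carries one bit. The relationship $(z,y^{0.99})$ carries about $7\times10^{-5}$ bits, and $(z,y^1)$ carries none. Suppose that each is observed through an unknown function with at most $m_N$ laps.

If $m_N=100N$, the estimator in Eq. 4 converges to the correct value in all three cases, even though most laps may contain no data. If $m_N=\lceil N\ln N/100\rceil$, every self-equitable statistic gives the first two relationships the same limiting score, although both can still be distinguished from the third. If $m_N=\lceil N^{5/4}\rceil$, every self-equitable statistic gives all three the same limiting score.

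## Discussion

The closest precedent for Theorem 1 is the discovery that the entropy of a distribution on $m$ symbols can be estimated uniformly exactly when $m=o(N\log N)$ [15, 16, 17]. The use of Poisson sampling and moment matching in our lower bound comes from that literature. Our problem differs in two ways. An estimator of discrete entropy sees which observations share a symbol, whereas here the boundaries between laps are hidden. Also, the discrete lower bounds may choose any convenient pair of distributions. Eq. 3 requires an indistinguishable pair built on each prescribed relationship, with the law of $(f(x),y)$ preserved exactly. This is the purpose of the branching construction.

Several ingredients of the upper bounds also have precedents. Neighboring concomitants serve as conditional replicates in Chatterjee's coefficient [10]. Signed weights on nearest neighbors are used to reduce bias in [18], and signed extrapolation gains a factor of $\log N$ in the unseen species problem [19]. Bounding mutual information from below by predictive loss is the method of Barber and Agakov [20]. The kernel $\psi$ is Lehmann's two-sample statistic [13], which is closely related to the sign covariance of Bergsma and Dassios [21]. The exponent $5/4$ for equally spaced noiseless tents is due to Chen and Ottolini [9]. Theorem 2(a) adds that no other choice of function, distribution of $x$, or fixed dependent relationship can hide dependence with a smaller order of laps.

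Our results have a definite scope. They concern a one-dimensional $x$, and they are asymptotic: Eq. 4 is designed to reach the threshold, and we make no claim about its performance at practical sample sizes. For statistics that use only the ranks of $x$, as MIC does, both lower bounds already hold with $x$ uniform. For other statistics they rely on the very irregular distributions of $x$ supplied by Lemma 3. A statistic that is told the distribution of $x$ is not covered, and it may do better.

Within this scope, the results support Kinney and Atwal's choice of measure. Mutual information is often passed over because it is hard to estimate. Yet it can be estimated self-equitably over as large a range of laps as any measure that distinguishes between two levels $a<1$ of replacement noise.
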